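# A LOGARITHMIC BOUND FOR LIPSCHITZ EXTENSIONS OF FINITE MONOTONE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $N\ge2$ pairs in $R^n\times R^n$ are given, and that every choice of at most $n+2$ of them lies on the graph of a monotone $L$-Lipschitz function from $R^n$ to itself. We prove that all $N$ pairs lie on the graph of a monotone function with Lipschitz constant at most $Cn^2L\log N$, where $C$ is absolute. Neither strong monotonicity nor general position is assumed. For each fixed $n\ge5$ the order $\log N$ is best possible, even if $n+2$ is replaced by any larger fixed number.

AMS Subject Classifications: 47H05, 54C20, 90C33.

Key Words: Monotone operators, Lipschitz extension, finiteness principle, linear generalized equations

## SIGNIFICANCE AND EXPLANATION

Many methods for equilibrium problems assume that an operator is both monotone and Lipschitz continuous. A method sees only finitely many values of the operator, so its analysis raises the question of which finite tables of values can occur. For either property alone, it is enough to check the entries two at a time. For both together this test is known to fail.

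We show that, in $n$ variables, checking $n+2$ entries at a time determines the best Lipschitz constant to within a factor of order $n^2$ times the logarithm of the length of the table. With five or more variables, no test on a fixed number of entries avoids the logarithm.

## 1. INTRODUCTION.

This paper is concerned with passing a monotone Lipschitz function through finitely many points of $R^n\times R^n$. In Section 2 we derive an inequality that the points must satisfy. In Section 3 we estimate the sensitivity of the mean solution of a linear generalized equation with random data. In Section 4 we use that estimate to show that the inequality, imposed on only $n+2$ points at a time, is sufficient, at the cost of a factor $Cn^2\log N$ for $N$ points. Section 5 gives an example in $R^5$ for which a factor of order $\log N$ is needed.

The question is suggested by Robinson's study [10] of inverse sums. He showed that if $F$ and $G$ are monotone and $F^{-1}$ is strictly monotone, then $F$ is constant on each set $(F+G)^{-1}(y)$. He also pointed out, using a skew matrix, that single-valuedness of $F$ is a weaker requirement. The two requirements behave very differently under extension. Data whose inverse is strongly monotone can always be extended with the same modulus [13, Prop. 2]. Monotone data and Lipschitz data can also be extended separately, by the theorems of Minty [9] and Kirszbraun [8], and there is an exact two-point test for the values and gradients of smooth convex functions [2, 15]. But Ryu, Taylor, Bergeling and Giselsson [13, Prop. 3] gave three points in the plane that are monotone and Lipschitz and have no extension with both properties. Strengthened necessary conditions for such interpolation problems are studied in [14].

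One may therefore ask how much is lost by testing a bounded number of points, as in the finiteness principle for smooth functions [5]. We bound the loss in every dimension, and find its exact order in $N$ for each fixed $n\ge5$. We do not claim that the factor $n^2$ is best possible, or that the logarithm is needed when $n\le4$.

We use the following notation. A function $F:R^n\to R^n$ is *monotone* if $\langle x-x',F(x)-F(x')\rangle\ge0$ for all $x,x'$. For a finite set $D=\{(x_i,y_i)\mid 1\le i\le N\}$, let $L(D)$ be the infimum of the Lipschitz constants of monotone functions with $F(x_i)=y_i$ for all $i$; it is $+\infty$ if there are none. Let $L_k(D)$ be the largest value of $L(D')$ over subsets $D'$ with at most $k$ elements. Norms are Euclidean unless marked otherwise. The vectors $|b|$, $b^+$, $b^-$ and the product $a\circ b$ are formed componentwise, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes absolute constants, which may change from line to line.

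## 2. AN INEQUALITY FOR MONOTONE LIPSCHITZ FUNCTIONS.

Given $D$ with $N\ge2$, let $X$ and $Y$ be the $n\times N$ matrices with columns $x_i$ and $y_i$. Let $Q$ be the symmetric matrix with entries
$$q_{ij}:=\langle x_i-x_j,\,y_i-y_j\rangle .$$
If $t_i:=\langle x_i,y_i\rangle$, then $Q=t\mathbf 1^T+\mathbf 1t^T-X^TY-Y^TX$. Call $b\in R^N$ *balanced* if its components sum to zero. We then have
$$\operatorname{rank}Q\le2n+2,\qquad b^TQb=-2\langle Xb,Yb\rangle\quad\text{for balanced } b. \tag{2.1}$$

For $L>0$, we say that $D$ *satisfies* $B(L)$ if every $q_{ij}$ is non-negative and
$$\|Yb\|\le L\|Xb\|+2\big(L\,|b|^TQ|b|\big)^{1/2} \tag{2.2}$$
for every balanced $b$ with at most $n+2$ nonzero components. The first proposition shows that this condition is necessary. Its first assertion is a form of known estimates for enlargements of monotone operators; compare the transportation formula of [4]. We write $\Sigma$ for the unit simplex $\{\lambda\in R^N\mid\lambda\ge0,\ \sum\lambda_i=1\}$.

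**PROPOSITION 1:** *Let $F:R^n\to R^n$ be monotone and $L$-Lipschitz, with $L>0$, and let $y_i=F(x_i)$. Then for each $\lambda\in\Sigma$,*
$$\|Y\lambda-F(X\lambda)\|^2\le2L\,\lambda^TQ\lambda . \tag{2.3}$$
*Moreover, (2.2) holds for every balanced $b$.*

PROOF: Put $e:=Y\lambda-F(X\lambda)$ and $p:=X\lambda+e/(2L)$. Since $\|F(p)-F(X\lambda)\|\le\|e\|/2$, monotonicity gives
$$0\le\sum_i\lambda_i\langle x_i-p,y_i-F(p)\rangle=\tfrac12\lambda^TQ\lambda+\langle X\lambda-p,Y\lambda-F(p)\rangle\le\tfrac12\lambda^TQ\lambda-\frac{\|e\|^2}{4L}.$$
This is (2.3). A nonzero balanced $b$ can be scaled so that $b^+,b^-\in\Sigma$. Apply (2.3) to these two vectors. Then (2.2) follows from $\|F(Xb^+)-F(Xb^-)\|\le L\|Xb\|$ and $(b^+)^TQb^++(b^-)^TQb^-\le|b|^TQ|b|$. ∎

If the $x_i$ all belong to one set $(F+G)^{-1}(y)$, with $G$ monotone, then $Q=0$, as in the proof of [10, Prop. 1]. Thus (2.3) says that $F$ is affine on the sets where Robinson's hypothesis would make it constant.

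We shall need one consequence of $B(1)$ for vectors of arbitrary support. It bounds the terms of $|b|^TQ|b|$ that join components of like sign by those that join components of unlike sign. The proof uses decomposition into elementary vectors [11].

**LEMMA 2:** *If $D$ satisfies $B(1)$, then for every balanced $b$,*
$$|b|^TQ|b|\le8\,(b^+)^TQb^-+20N\|Xb\|^2 .$$

PROOF: Consider the pairs $(a,s)\in R^N\times R_+$ for which $a$ is balanced, $Xa=sXb$, and each $a_i$ is zero or has the sign of $b_i$. They form a pointed polyhedral cone of dimension at most $N$. It is cut from a face of an orthant by $n+1$ equations, so its extreme vectors have at most $n+2$ nonzero components.

Write $(b,1)$ as a sum of at most $N$ extreme vectors $(a^r,s_r)$, and put $P:=|b|^TQ|b|$. As $|b|=\sum_r|a^r|$, we have $\sum_r|a^r|^TQ|a^r|\le P$. Applying (2.2) to each $a^r$ and adding, we obtain $\|Yb\|\le\|Xb\|+2\sqrt{NP}$. Hence, by (2.1),
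$$P-4(b^+)^TQb^-=b^TQb\le2\|Xb\|^2+4\|Xb\|\sqrt{NP}\le(2+8N)\|Xb\|^2+P/2 ,$$
and the assertion follows. ∎

## 3. A LINEAR GENERALIZED EQUATION WITH RANDOM DATA.

For $c\in R^N$, consider
$$0\in X^TX\lambda-c+\partial\psi_\Sigma(\lambda), \tag{3.1}$$
where $\partial\psi_\Sigma$ is the normal cone operator of $\Sigma$. The solution set is $\partial\varphi(c)$, where
$$\varphi(c):=\max_{\lambda\in\Sigma}\big\{\langle c,\lambda\rangle-\tfrac12\|X\lambda\|^2\big\}.$$
The function $\varphi$ is convex and Lipschitz. It is also piecewise linear-quadratic, because that class of convex functions is closed under conjugation [12, Th. 11.14]. If $\lambda$ and $\lambda'$ solve (3.1) for $c$ and $c'$, then
$$\|X(\lambda-\lambda')\|^2\le\langle\lambda-\lambda',c-c'\rangle . \tag{3.2}$$
In particular $X\lambda$ is constant on each solution set, in agreement with [10, Th. 3].

The vector $Y\lambda$, however, can jump as $c$ varies. We shall remove the jumps by perturbing $c$ at random and averaging, a device familiar in online optimization [1, 7]. The difficulty here is that the perturbation must vanish at the data, so its size will have to depend on the mean solution itself.

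For $\alpha\ge4$, define the probability density
$$\rho_\alpha(t):=\tfrac\alpha2\min\{t^{\alpha-1},t^{-\alpha-1}\}\qquad(t>0),$$
and set $\rho_\alpha(t)=0$ for $t\le0$. The logarithm of a variable with this density has density $\frac\alpha2e^{-\alpha|\cdot|}$. For almost every $t>0$,
$$(t\rho_\alpha(t))'\le\alpha\rho_\alpha(t),\qquad\frac{\alpha-1}t-2\alpha\le\frac{\rho_\alpha'(t)}{\rho_\alpha(t)}\le\frac\alpha t . \tag{3.3}$$

Fix $\kappa:=30\log N$. Let $u\in R^N$ have independent components with density $\rho_\kappa$, and write $\rho$ for their joint density. Each component has mean $\bar u=\kappa^2/(\kappa^2-1)\le2$. For $c\in R^N$ and $h>0$ in $R^N$, put
$$\Gamma(c,h):=E\,\varphi(c-h\circ u).$$
This function is convex, with gradient $(\bar\lambda,-\bar\zeta)$ given by
$$\bar\lambda(c,h):=E\,\nabla\varphi(c-h\circ u),\qquad\bar\zeta(c,h):=E\,[u\circ\nabla\varphi(c-h\circ u)].$$
After a change of variables, these are integrals of the bounded function $\nabla\varphi$ against kernels that depend on $(c,h)$. The dependence is continuously differentiable in $L^1$, since $\rho_\kappa$ is absolutely continuous and $\int(1+t^2)|\rho_\kappa'|<\infty$. Therefore $\Gamma$ is of class $C^2$.

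The next theorem is the main estimate of the paper.

**THEOREM 3:** *Suppose that $D$ satisfies $B(1)$, that $h>0$, and that $Q\bar\lambda(c,h)\le4h$ componentwise. Let $H$ be the Hessian of $\Gamma(\cdot,h)$ at $c$. Then*
$$\operatorname{tr}XHX^T\le\min\{n,N\},\qquad\operatorname{tr}YHY^T\le Cn^2\log N .$$

PROOF: Averaging (3.2) shows that $p\mapsto X\bar\lambda(c+X^Tp,h)$ is nonexpansive. So the eigenvalues of $XHX^T$ lie in $[0,1]$, which gives the first assertion.

Put $J:=\operatorname{tr}YHY^T$. We shall bound $J$ by an integral over the values of the perturbation. Where the relevant components of the perturbation are not small, integration by parts will suffice. The remaining region has very small probability, but the integrand can be large there, and we shall use Lemma 2 to control it.

*Step 1: an integral bound for $J$.* Let $T:=\operatorname{diag}(h)$, and set
$$g(z):=-\varphi(c-Tz),\qquad\ell:=\nabla g,\qquad A:=T^{-1}QT^{-1},\qquad w:=A\ell .$$
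The function $g$ is concave, and $T^{-1}\ell(z)\in\Sigma$ almost everywhere. The matrix $A$ is symmetric, with non-negative entries and zero diagonal. The hypothesis on $h$ says that
$$E\,w_j(u)\le4\qquad\text{for all }j. \tag{3.4}$$

Divide $R^N$ into finitely many polyhedral cells on which $g$ is quadratic. The distributional Hessian of $-g$ has the form $R(z)\,d\omega(z)$. Here $\omega$ is Lebesgue measure plus surface measure on the facets between cells, and $R(z)$ is bounded and positive semidefinite. Thus
$$\int\chi R_{jk}\,d\omega=\int(\partial_j\chi)\,\ell_k\,dz . \tag{3.5}$$
By truncation, (3.5) holds for the Lipschitz product functions $\chi$ used below. In particular, $\int\rho R\,d\omega=THT$.

Suppose that a solution $\lambda$ of (3.1) has support $S$. If $b$ is balanced and supported in $S$, and $Xb=0$, then the objective defining $\varphi$ is affine along $\lambda+\epsilon b$. These points are therefore solutions for small $\epsilon$ of either sign. It follows that $|S|$ exceeds the dimension of the solution set by at most $n+1$.

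Inside a cell the solution is unique and has constant support. At almost every point of a facet, the solution set is the segment joining the two one-sided limits, and the range of $R$ is spanned by the jump of $\ell$. Applying the preceding count at the midpoint of the segment, we reach the same conclusion in both cases. For $\omega$-almost every $z$ there is a set $S(z)$ of at most $n+2$ indices such that each vector in the range of $R(z)$ equals $Tb$, with $b$ balanced and supported in $S(z)$.

Write $R(z)$ as a sum of matrices $(Tb)(Tb)^T$ with such vectors $b$. By $B(1)$ we have $\|Yb\|^2\le2\|Xb\|^2+8|b|^TQ|b|$ for each of them. Summing, using the Schwarz inequality, and integrating, we get
$$J\le2n+8\sum_{k\ne l}A_{kl}\int\sqrt{R_{kk}R_{ll}}\;\rho\,d\omega=2n+8(I_1+I_2). \tag{3.6}$$
Here $I_1$ collects the integrals over $\{\min(z_k,z_l)\ge\frac12\}$, and $I_2$ collects the rest.

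*Step 2: the estimate of $I_1$.* Among the rows of $A$, choose a basis of the row space that has maximal volume, and let $\mathcal J$ be its index set. By (2.1), $|\mathcal J|\le2n+2$. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. Hence
$$A_{kl}\le\beta_l:=\sum_{j\in\mathcal J}A_{jl},$$
and by symmetry $A_{kl}\le\sqrt{\beta_k\beta_l}$. From (3.4) we have $\sum_k\beta_kE\ell_k(u)\le8(n+1)$.

At most $n+2$ diagonal entries of $R(z)$ are nonzero. Using this fact, and then (3.5) and (3.3), we obtain
$$I_1\le(n+2)\sum_k\beta_k\int2z_k\,\rho R_{kk}\,d\omega\le2\kappa(n+2)\sum_k\beta_kE\ell_k(u)\le Cn^2\kappa . \tag{3.7}$$

*Step 3: an improvement of (3.4).* Since $H\mathbf 1=0$, formulas (3.5) and (2.1) give
$$\sum_jE\Big[w_j(u)\frac{\rho_\kappa'(u_j)}{\rho_\kappa(u_j)}\Big]=\operatorname{tr}QH=-2\operatorname{tr}XHY^T\le2\sqrt{NJ}.$$
As $w\ge0$, the lower bound in (3.3), together with (3.4), now yields
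$$\sum_jE\,[w_j(u)/u_j]\le CN(1+J). \tag{3.8}$$

*Step 4: local averages.* Put $\nu:=4\kappa N$. Let $v\in R^N$ be independent of $u$, with independent components of density $\rho_\nu$, and let $s:=\sum_j|\log v_j|$. Then $Es=1/(4\kappa)$, and
$$Ee^{2\kappa s}=\Big(1-\frac1{2N}\Big)^{-N}\le2.$$
Write $u^k$ for the vector $u$ with its $k$th component replaced by $1$.

For fixed $v$, the density of $u\circ v$ lies between $e^{-\kappa s}\rho$ and $e^{\kappa s}\rho$. Also, $e^{|\log t|}\rho_\nu(t)\le4N\rho_\kappa(t)$. Consequently, for measurable $f\ge0$,
$$E[e^sf(u\circ v)]\le2Ef(u),\qquad E[e^sf(u^k\circ v)]\le8N\,Ef(u). \tag{3.9}$$
With $E_v$ denoting expectation in $v$ alone, define
$$\mu(u):=E_v\,\ell(u\circ v),\qquad\mu^*(u):=E_v[e^s\ell(u\circ v)],\qquad W(u):=\sum_j(A\mu^*(u))_j .$$
Note that $0\le\mu\le\mu^*$.

Let $\pi_u$ be the density of $u\circ v$ for fixed $u$. By (3.5) and (3.3),
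$$\int z_k\,\pi_uR_{kk}\,d\omega\le\nu\mu_k(u). \tag{3.10}$$
If $z>0$ and $\min(z_k,z_l)<\frac12$, then
$$\rho(z)\le5\,E\Big[\pi_u(z)\Big(\frac{z_kz_l}{u_ku_l}\Big)^{1/2}1_{\{\min(u_k,u_l)<2/3\}}\Big]. \tag{3.11}$$
To see this, substitute $u_j=z_j/v_j$ in the expectation, and keep only the event $s\le1/\kappa$, whose probability is at least $\frac34$. On that event the indicator equals $1$, the square root is at least $\frac34$, and the density of $u\circ v$ given $v$ is at least $\rho/e$.

Insert (3.11) into $I_2$, and apply the Schwarz inequality and (3.10). Bounding $(u_ku_l)^{-1/2}$ by $1/\min(u_k,u_l)$, and using the symmetry in $k$ and $l$, we find that
$$I_2\le10\nu\sum_{k\ne l}E\Big[u_k^{-1}1_{\{u_k<2/3\}}\,A_{kl}\sqrt{\mu_k(u)\mu_l(u)}\Big]. \tag{3.12}$$

*Step 5: comparison of $u$ with $u^k$.* Fix $k\ne l$, and fix $u>0$ with $u_k<1$. Abbreviate $\mu:=\mu(u)$, $\mu^*:=\mu^*(u)$, $\mu':=\mu(u^k)$ and $b:=\mu-\mu'$. Then $T^{-1}b$ is balanced, $b^+\le\mu$, and $b^-\le\mu'$. Averaging (3.2) gives
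$$\|XT^{-1}b\|^2\le E_v\big[(1-u_k)v_k\,\ell_k(u\circ v)\big]\le\mu_k^* .$$

Next let $d(v):=g(u^k\circ v)-g(u\circ v)$. Since $g$ is concave and nondecreasing in each variable, we have $0\le d(v)\le v_k\ell_k(u\circ v)$ almost everywhere. For $j\ne k$, integration by parts in $v_j$ and (3.3) give
$$u_jb_j=-E_v\frac{\partial d}{\partial v_j}=E_v\Big[d(v)\frac{\rho_\nu'(v_j)}{\rho_\nu(v_j)}\Big]\le\nu E_v\Big[\frac{v_k}{v_j}\ell_k(u\circ v)\Big]\le\nu\mu_k^* .$$
As $b_k\le\mu_k^*$, it follows that $b_j^+\le\nu\mu_k^*/u_j^k$ for every $j$, including $j=k$. Lemma 2, applied to $T^{-1}b$, therefore shows that
$$A_{kl}b_k^+b_l^+\le\mu_k^*G_k,\qquad\text{where }\ G_k:=8\nu\sum_j\frac{(A\mu')_j}{u_j^k}+20N .$$

Now $\mu_k\mu_l\le b_k^+b_l^++\mu_k\mu_l'+\mu_k'\mu_l$. The numbers $A_{kl}\mu_k^*$ and $A_{kl}\mu_l^*$ are at most $W(u)$, while $A_{kl}\mu_k'$ and $A_{kl}\mu_l'$ are at most $W(u^k)$. Hence
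$$A_{kl}^2\,\mu_k\mu_l\le W(u)\,\big[G_k+2W(u^k)\big]. \tag{3.13}$$
The factor in brackets does not depend on $u_k$.

*Step 6: conclusion.* From (3.9), (3.4) and (3.8),
$$EW(u)\le8N,\qquad E\,[G_k+2W(u^k)]\le C\nu N^2(1+J).$$
Direct integration gives $E[u_k^{-2}1_{\{u_k<2/3\}}]\le(2/3)^{\kappa-2}$. Substitute (3.13) in (3.12), separate $W(u)$ from the other factors by the Schwarz inequality, and use the independence of $u_k$ and $u^k$. The result is
$$I_2\le C\nu N^2\cdot N^{1/2}\cdot\big[(2/3)^\kappa\nu N^2(1+J)\big]^{1/2}\le C\kappa^{3/2}N^5(2/3)^{\kappa/2}\sqrt{1+J}.$$
Our choice of $\kappa$ makes $(2/3)^{\kappa/2}\le N^{-6}$, so $I_2\le C\sqrt{1+J}$. With (3.6) and (3.7) we have
$$J\le Cn^2\log N+C\sqrt{1+J}.$$
Since $J$ is finite, the second assertion follows. ∎

## 4. APPLICATION TO THE EXTENSION PROBLEM.

Put $Z:=X+Y$ and $K:=Y^TX+\frac12Q$. By (2.1), $K$ is skew on balanced vectors, in the sense that $b^TKb=0$ for such $b$. One can obtain a monotone extension of $D$ by assigning to $p\in R^n$ the points $p+(Y-X)\lambda$, where $\lambda$ solves
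$$0\in X^TX\lambda+K\lambda-Z^Tp+\partial\psi_\Sigma(\lambda).$$
For other explicit constructions, see [3]. This extension may be multivalued. We shall instead take one copy of the equation for each value of $u$, and couple the copies by a further skew term. The coupling preserves monotonicity, and it also supplies the hypothesis of Theorem 3.

**THEOREM 4:** *Let $D\subset R^n\times R^n$ have $N\ge2$ elements and satisfy $B(L)$. Then $D$ lies on the graph of a monotone function $F:R^n\to R^n$ with Lipschitz constant at most $Cn^2L\log N$. Consequently, every set $D\subset R^n\times R^n$ with $N\ge2$ elements satisfies*
$$L_{n+2}(D)\le L(D)\le Cn^2(\log N)\,L_{n+2}(D). \tag{4.1}$$

PROOF: By Proposition 1, $D$ satisfies $B(L)$ whenever $L>L_{n+2}(D)$. So (4.1) follows from the first assertion. In proving that assertion we may divide the $y_i$ by $L$ and assume that $L=1$. We shall construct monotone functions $F_\eta$, bound their Lipschitz constants independently of $\eta$, and show that a limit of them passes through $D$.

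Fix $\eta>0$. For $p\in R^n$ and $(\lambda,\zeta)\in\Sigma\times[0,2]^N$, define
$$c:=Z^Tp-K\lambda+\tfrac14Q\zeta-\eta\lambda,\qquad h:=\tfrac14Q\lambda+\eta(\mathbf 1+\zeta). \tag{4.2}$$
Then $h>0$. By Brouwer's theorem, for each $p$ there is a solution of
$$\lambda=\bar\lambda(c,h),\qquad\zeta=\bar\zeta(c,h). \tag{4.3}$$

Take solutions for two values of $p$, and let $\delta$ denote the difference of corresponding quantities. Apply (3.2) to the two vectors $c-h\circ u$, and average over $u$. The terms containing $K$ and $Q$ cancel, leaving
$$\|X\delta\lambda\|^2\le\langle\delta\lambda,\delta c\rangle-\langle\delta\zeta,\delta h\rangle=\langle Z\delta\lambda,\delta p\rangle-\eta\big(\|\delta\lambda\|^2+\|\delta\zeta\|^2\big). \tag{4.4}$$
Thus the solution of (4.3) is unique. It is also Lipschitz in $p$, with a constant that for the moment depends on $\eta$ and $D$. Set
$$F_\eta(p):=p+(Y-X)\lambda(p).$$
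This function is monotone, since (4.4) gives
$$\langle\delta F_\eta,\delta p\rangle=\|\delta p\|^2+\langle Z\delta\lambda,\delta p\rangle-2\langle X\delta\lambda,\delta p\rangle\ge\|\delta p-X\delta\lambda\|^2 . \tag{4.5}$$

At each solution we have $Q\bar\lambda(c,h)\le4h$. Theorem 3 therefore gives $\operatorname{tr}ZHZ^T\le\Theta$, where $\Theta:=Cn^2\log N$. Consider a point at which the solution is differentiable in $p$, and let dots denote derivatives in a unit direction $\dot p$. Then
$$(\dot\lambda,-\dot\zeta)=\nabla^2\Gamma(c,h)(\dot c,\dot h).$$
Apply the Schwarz inequality for the positive semidefinite form $\nabla^2\Gamma$ to the vectors $(Z^Te,0)$ and $(\dot c,\dot h)$, and maximize over unit vectors $e$. With (4.4), this gives
$$\|Z\dot\lambda\|^2\le\Theta\big(\langle\dot\lambda,\dot c\rangle-\langle\dot\zeta,\dot h\rangle\big)\le\Theta\|Z\dot\lambda\| .$$
Hence $\|Z\dot\lambda\|\le\Theta$, and then $\|X\dot\lambda\|^2\le\Theta$ by (4.4). By Rademacher's theorem these bounds hold almost everywhere. So $F_\eta$ has Lipschitz constant at most $(1+\sqrt\Theta)^2$.

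It remains to recover the data. Let $e_k$ be the $k$th vertex of $\Sigma$. Evaluate (4.2) at $p=x_k$, $\lambda=e_k$, $\zeta=\bar ue_k$ and $\eta=0$, and call the result $(c^0,h^0)$. The $i$th component of $c^0-h^0\circ u-X^TXe_k$ is
$$-\tfrac14\,q_{ik}(2-\bar u+u_i).$$
This is non-positive, and it is zero for $i=k$. Hence, for every $u>0$, the vector $e_k$ solves (3.1) with $c^0-h^0\circ u$ in place of $c$.

We may therefore repeat the calculations (4.4) and (4.5), comparing this constant solution with the solution of (4.3) at an arbitrary $p$. The terms containing $\eta$ are now
$$-\eta\langle\delta\lambda,\lambda\rangle-\eta\langle\delta\zeta,\mathbf 1+\zeta\rangle,$$
and their sum is at most $7N\eta$. Since $x_k+(Y-X)e_k=y_k$, we obtain
$$\langle F_\eta(p)-y_k,\,p-x_k\rangle\ge-7N\eta\qquad\text{for all }p .$$

The functions $F_\eta-I$ are uniformly bounded. By the Arzelà–Ascoli theorem, $F_\eta$ converges locally uniformly, along some sequence $\eta\downarrow0$, to a monotone function $F$ with Lipschitz constant at most $(1+\sqrt\Theta)^2$. This limit satisfies $\langle F(p)-y_k,p-x_k\rangle\ge0$ for all $p$. Taking $p=x_k+te$ with $e$ arbitrary, and letting $t\downarrow0$, we conclude that $F(x_k)=y_k$. ∎

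## 5. NECESSITY OF THE LOGARITHM.

We now show that the dependence on $N$ in Theorem 4 cannot be improved when $n\ge5$. Proposition 1 limits the departure of $F$ from linear interpolation at one point of a segment. The following lemma shows that this allowance has to be shared among widely separated scales.

**LEMMA 5:** *Let $F:R^n\to R^n$ be monotone and $M$-Lipschitz, with $M>0$. Let $x,x'\in R^n$, and put $q:=\langle x'-x,F(x')-F(x)\rangle$. Suppose that $\theta_0=1$ and $0<\theta_k\le\theta_{k-1}/16$ for $1\le k\le m$, and let*
$$\varepsilon_k:=F\big((1-\theta_k)x+\theta_kx'\big)-(1-\theta_k)F(x)-\theta_kF(x').$$
*Then $\sum_{k=1}^m\|\varepsilon_k\|^2/\theta_k\le32Mq$.*

PROOF: Set $\theta_{m+1}:=0$, so that $\varepsilon_0=\varepsilon_{m+1}=0$. The numbers
$$\phi_k:=\big\langle F\big((1-\theta_k)x+\theta_kx'\big),\,x'-x\big\rangle$$
are nonincreasing in $k$, and $\phi_0-\phi_{m+1}=q$.

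Write $\theta_k=a_k\theta_{k-1}+(1-a_k)\theta_{k+1}$, and note that $0\le a_k\le\theta_k/\theta_{k-1}$. Applying (2.3) to the two points with parameters $\theta_{k-1}$ and $\theta_{k+1}$, we get
$$\|\varepsilon_k-a_k\varepsilon_{k-1}-(1-a_k)\varepsilon_{k+1}\|^2\le4M\theta_k(\phi_{k-1}-\phi_{k+1}).$$
Put $E_k:=\|\varepsilon_k\|/\sqrt{\theta_k}$ for $1\le k\le m$, and $E_0=E_{m+1}=0$. Then
$$E_k\le\tfrac14(E_{k-1}+E_{k+1})+\big[4M(\phi_{k-1}-\phi_{k+1})\big]^{1/2}.$$
Taking Euclidean norms over $k$ gives $\frac12\big(\sum E_k^2\big)^{1/2}\le(8Mq)^{1/2}$, as required. ∎

In the example below, a typical segment between data points meets other such segments at many different scales. At each of these crossings the two linear interpolants disagree.

**THEOREM 6:** *For each $m\ge1$ there is a set $D\subset R^5\times R^5$, with $2^{m+1}$ elements, that satisfies $B(1)$ and has $L(D)\ge m/1024$. The lower bound remains valid when $R^5$ is regarded as a subspace of $R^n$, $n\ge5$.*

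PROOF: We first define the set, then verify $B(1)$, and finally apply Lemma 5.

Let $r\ge6$ be a parameter, and put $d_k:=(r^{-k},r^{-k/2},r^k)\in R^3$. For $\sigma,\tau\in\{0,1\}^m$, define
$$a(\sigma):=\sum_k\sigma_kr^{-k}d_k,\qquad a'(\tau):=\sum_k\tau_kr^kd_k,$$
$$\xi(\sigma):=\frac1{2m}\sum_k\sigma_k2^{-k},\qquad\xi'(\tau):=\frac1{2m}\sum_k\tau_k2^{k-m-1}.$$
We use two families of points, with $\tilde x,\tilde y\in R^4$ and $f\in R$:
$$\tilde x_\sigma:=(0,a(\sigma)),\qquad\tilde y_\sigma:=\big(a_1(\sigma)\xi(\sigma),\ \xi(\sigma),\ 0,\ 0\big),\qquad f_\sigma:=\sum_k\sigma_kr^{-k};$$
$$\tilde x'_\tau:=(1,a'(\tau)),\qquad\tilde y'_\tau:=\big(2-a_3'(\tau)\xi'(\tau),\ 0,\ 0,\ \xi'(\tau)\big),\qquad f'_\tau:=0 .$$
With a second parameter $\Lambda\ge1$, the set $D$ consists of the pairs $x=(\Lambda\tilde x,0)$, $y=(\tilde y/\Lambda,f)$ from both families.

The matrix $Q$ does not depend on $\Lambda$. Between the families its entries are
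$$q_{\sigma\tau}=2-\xi(\sigma)\sum_k\tau_k-\xi'(\tau)\sum_k\sigma_k\in[1,2]. \tag{5.1}$$
Within the first family, an entry is the product of the increments of $a_1$ and $\xi$. Both increments take their sign from the first index at which the two strings differ. Within the second family the same is true of $a_3'$ and $\xi'$, with the last index in place of the first. Thus, with $\gamma:=2^{-m}/(4m)$,
$$q_{\sigma\hat\sigma}\ge\gamma r^{-2j}\ \text{ if }\sigma_j\ne\hat\sigma_j,\qquad q_{\tau\hat\tau}\ge\gamma r^{2j}\ \text{ if }\tau_j\ne\hat\tau_j . \tag{5.2}$$
All off-diagonal entries are positive. Hence the set $\mathcal K$ of balanced $b$ with $|b|^TQ|b|=1$ is compact.

Let $\tilde X$ be the matrix with columns $\tilde x_\sigma$ and $\tilde x'_\tau$. We claim that, for large $r$,
$$|\langle f,b\rangle|\le\tfrac32\qquad\text{whenever }b\in\mathcal K\text{ and }\tilde Xb=0. \tag{5.3}$$
Split $b$ as $(\alpha,\beta)$ according to the two families. The first row of $\tilde X$ shows that $\alpha$ and $\beta$ are each balanced. Put
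$$s_j:=r^{-j}\sum_\sigma\alpha_\sigma\sigma_j,\qquad t_j:=r^j\sum_\tau\beta_\tau\tau_j .$$
Then $\langle f,b\rangle=\sum_js_j$, and the third row of $\tilde X$ gives
$$\sum_j(s_j+t_j)\,r^{-j/2}=0. \tag{5.4}$$

The mass of $|\alpha|$ on each of the sets $\{\sigma_j=0\}$ and $\{\sigma_j=1\}$ is at least $r^j|s_j|$. On one of them it is at least $\frac12\|\alpha\|_1$, and $\|\alpha\|_1\ge r^k|s_k|$ for every $k$. The corresponding statements hold for $\beta$, with $r^{-j}|t_j|$ in place of $r^j|s_j|$. Using (5.1), (5.2) and $|b|^TQ|b|=1$, we find that for all $j$ and $k$,
$$\gamma|s_js_k|\le r^{-|j-k|},\qquad\gamma t_j^2\le1,\qquad|s_kt_j|\le r^{j-k}. \tag{5.5}$$

If every $|s_k|$ is at most $1/m$, then (5.3) holds. Otherwise choose $k$ with $|s_k|>1/m$. By (5.5), with constants depending only on $m$,
$$s_j=O(r^{-|j-k|}),\qquad t_j=O\big(\min\{1,r^{j-k}\}\big).$$
Multiplying (5.4) by $r^{k/2}$, we obtain $s_k+t_k=O(r^{-1/2})$. Since $|s_kt_k|\le1$, this forces $|s_k|\le1+O(r^{-1/2})$. The other $s_j$ are $O(r^{-1})$, so (5.3) holds for large $r$. Fix such an $r$.

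On $\mathcal K$ we have $\|Yb\|\le|\langle f,b\rangle|+O(1/\Lambda)$ and $\|Xb\|=\Lambda\|\tilde Xb\|$. By (5.3) and compactness, $\|\tilde Xb\|$ is bounded away from zero on the part of $\mathcal K$ where $|\langle f,b\rangle|\ge\frac74$. For large $\Lambda$, therefore, $\|Yb\|\le\|Xb\|+2$ throughout $\mathcal K$. By homogeneity, $D$ satisfies $B(1)$.

Now let $F$ be a monotone $M$-Lipschitz extension of $D$, in any dimension $n\ge5$. Put $\theta_k:=1/(1+r^{2k})$ for $1\le k\le m$. Apply Lemma 5 to the segment from $x_\sigma$ to $x'_\tau$, and call the resulting errors $\varepsilon_k(\sigma,\tau)$. By (5.1),
$$\sum_k\|\varepsilon_k(\sigma,\tau)\|^2/\theta_k\le64M. \tag{5.6}$$

Since $(1-\theta_k)r^{-k}=\theta_kr^k$, the point $(1-\theta_k)x_\sigma+\theta_kx'_\tau$ is unchanged when $\sigma_k$ and $\tau_k$ are exchanged. If $\sigma_k\ne\tau_k$, the exchange alters the fifth component of $(1-\theta_k)y_\sigma+\theta_ky'_\tau$ by $(1-\theta_k)r^{-k}$ in absolute value. The square of this number is $\theta_k(1-\theta_k)\ge\theta_k/2$. As $F$ has only one value at the common point, the two corresponding values of $\|\varepsilon_k\|^2/\theta_k$ add up to at least $\frac14$.

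Half of all pairs $(\sigma,\tau)$ have $\sigma_k\ne\tau_k$. So, for each $k$, the average of $\|\varepsilon_k\|^2/\theta_k$ over all pairs is at least $\frac1{16}$. Averaging (5.6) gives $m/16\le64M$. ∎

Theorems 4 and 6 together determine the order of the loss incurred by testing a fixed number of points.

**COROLLARY 7:** *There are absolute constants $c_0,C>0$ such that, for $n\ge5$, $k\ge n+2$ and $N\ge4$,*
$$c_0\,\frac{\log N}{\log k}\le\sup\big\{L(D)\ \big|\ D\subset R^n\times R^n,\ |D|\le N,\ L_k(D)\le1\big\}\le Cn^2\log N .$$

PROOF: The upper bound follows from (4.1). For the lower bound, take the set $D$ of Theorem 6, with $m$ the largest integer for which $2^{m+1}\le N$. Every subset of $D$ satisfies $B(1)$, so Theorem 4, applied in $R^5$, gives $L_k(D)\le C\log k$. The same bound holds in $R^n$, because a function $F$ on $R^5$ can be extended by $(x,x'')\mapsto(F(x),0)$. Dividing the $y_i$ by $C\log k$ produces the required set. ∎

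In particular, when $n\ge5$, no bound on $L_k(D)$ with $k$ fixed implies a bound on $L(D)$ that is independent of $N$. In this respect monotone Lipschitz extension differs from the extension and selection problems of [5] and [6].
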